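\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\Hy}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal sample sizes for comparing toric and mixture diagonal-effect models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many observations are needed
to test toric and mixture diagonal-effect models for $I\times I$ tables
against one another at $\ell_1$ distance $\eps$, for
$1/I\le\eps\le\eps_0$ with $\eps_0$ an absolute constant. For fixed
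$\eps$, testing for a common diagonal effect within the diagonal-effect
model takes order $I^{1/2}$ observations in mixture form, but order
$I^{4/5}$ in toric form. The toric hypothesis still takes order
$I^{3/4}$ when its only competitor is the common-effect mixture. On the
other hand, the inequalities that distinguish the two forms with free
diagonal effects can be tested with a sample size independent of $I$.
\end{abstract}

\section{Introduction}

A square contingency table with $I$ categories records a sample from a
point of the simplex
\[
\Delta=\Big\{P=(p_{i,j})\in\R^{I\times I}\ :\ p_{i,j}\ge0,\
\sum_{i,j}p_{i,j}=1\Big\}\,.
\]
Algebraic Statistics compares subsets of $\Delta$ through the equations,
called invariants, and the inequalities that they satisfy. Such a
comparison assumes that $P$ is known exactly. It does not say whether
the difference between two models can be seen in a large sparse table.

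Diagonal-effect models agree with independence outside the main
diagonal. The diagonal is modified by multiplication in the toric form,
and by addition in the mixture form. \citet{BCR} proved that the two
forms have the same invariants and are distinguished by inequalities.
They also studied the submodels in which all diagonal cells share one
effect. There the toric invariants are binomials, given by the Markov
basis that \citet{HTY} found for the exact test of a common effect. The
mixture invariants are longer, and this form appears in \citet{BCR} as
the harder one. Both submodels have dimension $2I-1$, so the classical
tests have $I-1$ degrees of freedom in both cases.

Our aim is to find how far these distinctions can be made quantitative,
uniformly in $I$. The answer is Theorem \ref{main}. The distinction by
inequalities can be detected at a cost independent of $I$. For the
common-effect models this is impossible, and the toric form is the
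harder one. At a fixed small distance, the common-effect mixture can be
tested against the toric submodel with order $I^{1/2}$ observations,
while the reverse test takes order $I^{3/4}$. For the hypotheses of
\citet{HTY} the optimal order is $I^{4/5}$. The lower bounds apply to
all tests, including those based on invariants or Markov bases. The
upper bounds need no assumption on the margins.

We know of no earlier minimax bounds for these comparisons. The closest
results belong to distribution testing. Uniformity on $I$ points takes
order $I^{1/2}\eps^{-2}$ observations, see \citet{Pan}. Equality of two
distributions takes order $I^{1/2}\eps^{-2}+I^{2/3}\eps^{-4/3}$, see
\citet{CDVV}. For conditional independence in $2\times2\times I$ tables,
\citet{CDKS} obtained the order
\[
I^{1/2}\eps^{-2}+\min\{I^{6/7}\eps^{-8/7},\,I^{7/8}\eps^{-1}\}\,.
\]
The exponents $4/5$ and $6/5$ also occur in a different problem, the
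comparison of two distributions on unions of intervals, see \citet{DKN}.

We borrow several ideas from this literature. The random signs in
Proposition \ref{signs} are those of \citet{Pan}. Hiding light
categories behind heavy ones goes back to \citet{BFRSW}. Combining this
with three matched moments, and testing through an unbiased estimate of
a squared invariant, follows \citet{CDKS}. Weights taken from a separate
sample are a version of the flattening of \citet{DK}. What changes here
is that the toric hypothesis is a non-homogeneous relation
$z=\kappa xy$ with an unknown, unbounded coefficient. The heavy
categories must lie on the same surface as the light ones, which
determines the exponent, and a test must handle all values of $\kappa$
at once.

Section \ref{basic} contains the definitions and the main theorem. In
Section \ref{lower} we construct the tables that give the lower bounds.
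In Section \ref{geo} we reduce the upper bounds to questions about
points in $\R^3$. We answer them for free effects in Section \ref{free}
and for common effects in Section \ref{common}.

Some questions remain for future work. We consider only alternatives
that are themselves diagonal-effect models, we do not study the running
time of the tests, and we do not treat multi-way tables.

\section{Basic facts on the models and on tests}\label{basic}

All tables in this paper satisfy
\begin{equation}\label{off}
p_{i,j}=r_ic_j\quad\mbox{for } i\ne j
\end{equation}
for some non-negative vectors $r$ and $c$. We write
$r(B)=\sum_{i\in B}r_i$ and $r_+=\sum_ir_i$, and similarly for other
vectors.

\begin{definition}
Among the tables $P\in\Delta$ satisfying \eqref{off}, we define
\[
\begin{array}{ll}
\M_1:\ p_{i,i}=\gamma_i\,r_ic_i\,,\qquad&\M_2:\ p_{i,i}=r_ic_i+d_i\,,\\[2pt]
\C_1:\ p_{i,i}=\gamma\,r_ic_i\,,&\C_2:\ p_{i,i}=r_ic_i+d\,,
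\end{array}
\]
where all parameters are non-negative.
\end{definition}

These are the four models of \citet{BCR}, with the mixing weight
absorbed in the parameters. The index $1$ denotes the toric form and the
index $2$ the mixture form. All norms and distances below are $\ell_1$.

\begin{definition}
We denote by $N(\Hy_0,\Hy_1)$ the least $n$ for which some test, based
on $n$ independent observations from $P$, accepts with probability at
least $2/3$ whenever $P\in\Hy_0$, and rejects with probability at least
$2/3$ whenever $P\in\Hy_1$ and $\dist(P,\Hy_0)\ge\eps$.
\end{definition}

Tests may be randomized. The symbols $\lesssim$, $\gtrsim$ and $\asymp$
hide absolute constants.

\begin{theorem}\label{main}
There is an absolute constant $\eps_0>0$ such that, for
$1/I\le\eps\le\eps_0$ and $k=1,2$:
\begin{itemize}
\item[(a)] $N(\M_2,\M_1)\asymp\eps^{-2}$;
\item[(b)] $N(\C_2,\C_1)\asymp N(\C_2,\M_k)\asymp I^{1/2}\eps^{-2}$;
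\item[(c)] $N(\C_1,\C_2)\asymp I^{1/2}\eps^{-2}+I^{3/4}\eps^{-1}$;
\item[(d)] $N(\C_1,\M_k)\asymp I^{1/2}\eps^{-2}
+\min\{I^{4/5}\eps^{-6/5},\,I^{5/6}\eps^{-1}\}$.
\end{itemize}
\end{theorem}

The rate in (d) changes at $\eps=I^{-1/6}$ and at $\eps=I^{-1/3}$. Since
$I\ge1/\eps_0$, we may assume throughout that $I$ is large.

Both halves of the proof use the following coordinates. Given a set $B$
of categories, for $i\in B$ put
\[
v_i(P)=(x_i,y_i,z_i)=\Big(\sum_{j\notin B}p_{i,j},\
\sum_{j\notin B}p_{j,i},\ p_{i,i}\Big)\,.
\]
No cell occurs twice in these sums. Therefore
\begin{equation}\label{disjoint}
\sum_{i\in B}\|v_i(P)-v_i(Q)\|\le\|P-Q\|\,.
\end{equation}
Moreover, with $\theta_B=r(B^c)c(B^c)$, Equation \eqref{off} gives
\begin{equation}\label{local}
x_i=r_ic(B^c)\,,\qquad y_i=c_ir(B^c)\,,\qquad x_iy_i=\theta_B\,r_ic_i\,.
\end{equation}

We also recall two facts on the $\chi^2$ divergence. The quantity
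$1+\chi^2$ is multiplicative over independent coordinates, and the total
variation distance is at most $\sqrt{\chi^2}$.

\section{Tables that are hard to tell apart}\label{lower}

We start with the lower bound in (a), which needs only two tables.

\begin{proposition}
$N(\M_2,\M_1)\gtrsim\eps^{-2}$.
\end{proposition}
\begin{proof}
Let $P_0\in\M_2$ be uniform on the upper left $3\times3$ block. Obtain
$P_1\in\M_1$ by moving mass $9\eps$ from cell $(1,1)$ to cell $(2,2)$.
The polynomial $p_{1,1}p_{2,3}-p_{1,3}p_{2,1}$ is $1$-Lipschitz on
$\Delta$, is non-negative on $\M_2$, and equals $-\eps$ at $P_1$. Thus
$\dist(P_1,\M_2)\ge\eps$. The $\chi^2$ divergence for one observation is
$O(\eps^2)$, and the claim follows.
\end{proof}

For the other bounds, given positive vectors $a,b,g$, consider
\[
\Pi(a,b,g)=\frac{ab^t}{2a_+b_+}+\frac{\mathrm{diag}(g)}{2g_+}\,.
\]
This strictly positive table lies in $\M_1\cap\M_2$. It lies in $\C_2$
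if $g_i$ is constant, and in $\C_1$ if $g_i/(a_ib_i)$ is constant.

If $a_+\ge2n$, independent Poisson counts with means $a_i$, listed in
random order, supply $n$ independent draws from $a/a_+$, except with
probability at most $2/n$. Draws from $a/a_+$, $b/b_+$ and $g/g_+$
simulate draws from $\Pi(a,b,g)$, and a constant vector needs no counts.
Hence, for large $n$, no test with $n$ observations exists if there are
two random choices of $(a,b,g)$ such that:
\begin{itemize}
\item the first always gives a table in $\Hy_0$;
\item with probability at least $0.99$, the second gives a table in
$\Hy_1$ at distance at least $\eps$ from $\Hy_0$;
\item the two laws of the counts used in the simulation have $\chi^2$
divergence at most $0.01$.
\end{itemize}
Below we first choose a large constant $A$, then a small constant
$\alpha$, and finally $\eps_0$. Distances from $\C_1$ are bounded
through the ratios $R_i=z_i/(x_iy_i)$. For $\Pi(a,b,g)$ these are
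\begin{equation}\label{ratio}
R_i=\frac1{\theta_B}\Big(1+\frac{a_+b_+}{g_+}\,\frac{g_i}{a_ib_i}\Big)\,.
\end{equation}

\begin{lemma}\label{far}
Let $0<\beta\le1$ and $\mu>0$. Suppose that $B$ contains $k$ disjoint
pairs $(i,j)$ such that $R_i\ge(1+\beta)R_j$ and all coordinates of
$v_i(P)$ and $v_j(P)$ are at least $\mu$. Then
$\dist(P,\C_1)\ge k\mu\beta/20$.
\end{lemma}
\begin{proof}
If the six coordinates of a pair each move by at most $\mu\beta/20$,
they stay positive and $R_i/R_j\ge(1+\beta)(1-\beta/10)^3>1$. On $\C_1$,
however, \eqref{local} gives $R_i=R_j=\gamma/\theta_B$. Now sum over the
pairs and use \eqref{disjoint}.
\end{proof}

\begin{proposition}\label{signs}
All the sample sizes in (b), (c) and (d) are
$\gtrsim I^{1/2}\eps^{-2}$.
\end{proposition}
\begin{proof}
Let $n=\lfloor\alpha I^{1/2}\eps^{-2}\rfloor$ and $\beta=A\eps\le1/2$.
Under the null hypothesis take $a_i=4n/I$. Under the alternative take
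$a_i=(4n/I)(1\pm\beta)$, with independent uniform signs. For the counts,
\[
1+\chi^2=\cosh(4n\beta^2/I)^I\le\exp(8\alpha^2A^4)\le1.01\,.
\]
We use either $\Pi(a,\one,\one)\in\C_2$ or $\Pi(a,\one,a)\in\C_1$. In
both cases an observation needs at most one draw from $a/a_+$, and the
null table lies in $\C_1\cap\C_2$. Let
$B=\{1,\dots,\lfloor I/2\rfloor\}$. With probability at least $0.99$ it
contains at least $I/5$ disjoint pairs with opposite signs. All
coordinates of the $v_i$ are $\asymp1/I$.

For $P=\Pi(a,\one,\one)$, Equation \eqref{ratio} makes $R_i$
proportional to $1+L/(1\pm\beta)$ with $L\ge I/2$. The two values have
ratio at least $1+\beta$. Lemma \ref{far} gives
$\dist(P,\C_1)\gtrsim A\eps$.

For $P=\Pi(a,\one,a)$, each pair has
$|p_{i,i}-p_{j,j}|\ge2\beta/(3I)$. Suppose that $Q\in\C_2$ and
$\|P-Q\|<\beta/20$. By \eqref{disjoint}, some pair moves by at most
$\beta/(4I)$ in total, so $|q_{i,i}-q_{j,j}|\ge\beta/(3I)\ge A/(3I^2)$.
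The off-diagonal mass of $P$ on $B^c\times B^c$ is at least $1/30$, so
$\theta_B(Q)\ge1/30-1/40$. Then \eqref{local}, applied to $Q$, gives
\[
|q_{i,i}-q_{j,j}|=|r_ic_i-r_jc_j|\lesssim I^{-2}\,.
\]
This is a contradiction for large $A$. Hence
$\dist(P,\C_2)\ge\beta/20\ge\eps$.
\end{proof}

The larger exponents come from two distributions in the plane.

\begin{lemma}\label{moments}
There are distributions $\pi_0,\pi_1$ of a point $(\xi,\xi')\in[1,7]^2$
with the same moments of total degree at most $3$, such that $\pi_0$ is
supported on the hyperbola $\xi\xi'=12$, while $\pi_1$ gives mass $1/2$
to $(3.6,3.6)$ and mass $8/25$ to $(3.4,3.4)$.
\end{lemma}
\begin{proof}
Put $O=(3.6,3.6)$. Let $O+U$ equal $(2,6)$ with probability $1/5$ and
$(4,3)$ otherwise. Independently, let $O+U'$ equal $(6,2)$ with
probability $1/5$ and $(3,4)$ otherwise. Then $\E U=\E U'=0$. Let
$\pi_0$ be the equal mixture of the laws of $O+U$ and $O+U'$, and let
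$\pi_1$ be the equal mixture of the laws of $O$ and $O+U+U'$. The other
atoms of $\pi_1$ are $(4.4,4.4)$, $(1.4,6.4)$ and $(6.4,1.4)$. If $\phi$
is a polynomial of degree at most $3$, every monomial of
\[
\phi(O+U+U')-\phi(O+U)-\phi(O+U')+\phi(O)
\]
involves both $U$ and $U'$. It is therefore linear in one of them and
has mean zero.
\end{proof}

\begin{proposition}
We have $N(\C_1,\C_2)\gtrsim I^{3/4}\eps^{-1}$ and, for $k=1,2$,
\[
N(\C_1,\M_k)\gtrsim\min\{I^{4/5}\eps^{-6/5},\,I^{5/6}\eps^{-1}\}\,.
\]
\end{proposition}
\begin{proof}
In each case let $n$ be the integer part of $\alpha$ times the claimed
bound, and put $\lambda=A\eps n/I$. Our choice of constants gives
$\lambda\le1$ and $\lambda I\le n$. Let $B=\{4,\dots,I\}$. We choose the
triples $(a_i,b_i,g_i)$, $i\in B$, independently, of two kinds:
\[
\mbox{light: }(\lambda\xi,\lambda\xi',12\lambda)\,,\qquad
\mbox{heavy: }(\sqrt\lambda,\sqrt\lambda,1)\,.
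\]
Here $(\xi,\xi')$ has law $\pi_0$ under the null hypothesis and $\pi_1$
under the alternative. Categories $1$ and $2$ receive
$(2n,6\lambda^2/n,12\lambda)$ and $(6\lambda^2/n,2n,12\lambda)$.
\begin{itemize}
\item For the first bound, all of $B$ is light and category $3$ receives
$(3\lambda,4\lambda,12\lambda)$. Then $g$ is constant and the table lies
in $\C_2$.
\item For the second bound, each $i\in B$ is heavy with probability
$\nu=\min\{n,I\}/(2I)$, and category $3$ receives
$(\sqrt{2n\lambda},\sqrt{2n\lambda},2n)$.
\end{itemize}
Every non-constant vector has total at least $2n$. Under the null
hypothesis $g_i=a_ib_i/\lambda$ for all $i$, so the table lies in
$\C_1$.

Under the alternative, with probability at least $0.99$, there are at
most $n$ heavy categories, and each of the two atoms named in Lemma
\ref{moments} occurs at least $I/10$ times. Then $a_+,b_+,g_+\le20n$,
and all coordinates of $v_i$ are $\gtrsim\lambda/n$ for light $i$. By
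\eqref{ratio}, their $R_i$ are proportional to $1+L/(\xi\xi')$, where
$L=12a_+b_+/(\lambda g_+)\ge2n$. As $3.6^2/3.4^2>1.12$, the two atoms
give a ratio of at least $1.1$. By Lemma \ref{far}, the distance from
$\C_1$ is $\gtrsim I\lambda/n=A\eps$, and so it is at least $\eps$.

It remains to compare the counts. The first two counts of a light
category equal $(j,l)$ with probability
\[
F_u(j,l)=\frac{\lambda^{j+l}}{j!\,l!}\,
\E_{\pi_u}\big[\xi^j\xi'^{\,l}e^{-\lambda(\xi+\xi')}\big]\,,\qquad u=0,1\,.
\]
Write $m=j+l$. When $m\le3$, expand the exponential to order $3-m$ and
use Lemma \ref{moments}. When $m\ge4$, bound each term directly. This
gives
\[
|F_0(j,l)-F_1(j,l)|\lesssim\frac{7^m\lambda^{\max\{4,m\}}}{j!\,l!}\,.
\]
In the first construction $F_0(j,l)\gtrsim\lambda^m/(j!\,l!)$. Since
$2\max\{4,m\}-m\ge4$, one category has $\chi^2\lesssim\lambda^4$, and
$I\lambda^4\le A^4\alpha^4$.

In the second construction, a light category has third count $q$ with
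probability at most $12^q/q!$, independently of its first two counts and
of the hypothesis. Because of the heavy categories, the null probability
of $(j,l,q)$ is $\gtrsim\nu\lambda^{m/2}/(j!\,l!\,q!)$. Thus one
category has
\[
\chi^2\lesssim\frac1\nu\sum_{j,l,q}
\frac{49^m\,144^q}{j!\,l!\,q!}\,\lambda^{2\max\{4,m\}-m/2}
\lesssim\frac{\lambda^6}\nu\,,
\]
and
\[
\frac{I\lambda^6}\nu=\frac{2A^6\eps^6n^6}{I^4\min\{n,I\}}\le2A^6\alpha^5\,.
\]
In both cases the total divergence is at most $0.01$ for small $\alpha$.
\end{proof}

All the lower bounds in Theorem \ref{main} are now proved.

\section{A geometric reduction of the testing problem}\label{geo}

Our tests use a bounded number of independent samples, each of Poisson
size with mean $n$. These can be extracted from $O(n)$ observations,
except with probability $0.01$. \emph{From now on all tables and models
are multiplied by $n$.} The cell counts are then independent Poisson
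variables with means $p_{i,j}$, and the distance to detect is $\eps n$.

We say that an estimate holds \emph{with high probability} if, for each
$\tau>0$, it holds with probability at least $1-\tau$, with constants
and test thresholds depending only on $\tau$. We use a bounded number of
such estimates, so in the end $\tau$ is an absolute constant.

If a point of the cone over a model $\Hy$ is within $\eta$ of $P$, then
rescaling gives $\dist(P,\Hy)\le2\eta$. Let $s=s(P)$ be the off-diagonal
mass of $P$. Non-negative diagonal matrices lie in the cone over $\M_2$.
They also lie in the closure of the cone over $\C_1$, as one sees by
taking $r_i=c_i=\sqrt{p_{i,i}/\gamma}$ and $\gamma\to\infty$. Hence
\begin{equation}\label{diag}
\dist(P,\M_2)\le2s\,,\qquad\dist(P,\C_1)\le2s\,.
\end{equation}

Let $\hat s$ be the number of off-diagonal observations in a pilot
sample. By Chebyshev's inequality, with probability at least $0.99$ we
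are in one of two cases:
\begin{itemize}
\item the \emph{almost diagonal case}, where $\hat s<1000$ and
$s\le2000$;
\item the \emph{regular case}, where $\hat s\ge1000$ and
$\hat s/2\le s\le2\hat s$.
\end{itemize}
The rest of this section treats the regular case. Take the first $100$
off-diagonal observations. Each category occurring in them forms a
\emph{marked} singleton. The maximal intervals of the remaining
categories are the \emph{gaps}. This partitions $\{1,\dots,I\}$ into at
most $401$ blocks. A gap $B$ is \emph{small} for parameters $r,c$ if
$r(B)\le r_+/2$ and $c(B)\le c_+/2$. In that case
\begin{equation}\label{small}
\theta_B\ge r_+c_+/4\ge s/4\,,\qquad x(B)\le\theta_B\,,\qquad
y(B)\le\theta_B\,.
\end{equation}

\begin{lemma}
For any fixed parameters of $P$, all gaps are small with probability at
least $0.99$.
\end{lemma}
\begin{proof}
Put $\bar r=r/r_+$ and $\bar c=c/c_+$. An off-diagonal observation
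involves $i$ with probability
\[
\mu_i\ge\frac{\bar r_i+\bar c_i-2\bar r_i\bar c_i}{1-\bar r_i\bar c_i}
=\bar r_i+\frac{\bar c_i(1-\bar r_i)^2}{1-\bar r_i\bar c_i}\ge\bar r_i\,,
\]
and likewise $\mu_i\ge\bar c_i$. A random coordinate of the observation
has law $\mu/2$. Represent it by a uniform point of $[0,1]$ through the
quantile function. A gap with $\mu(B)>1/2$ leaves one of the eight
intervals $(j/8,(j+1)/8)$ without points. This has probability at most
$8(7/8)^{100}<0.01$.
\end{proof}

We condition on a pilot sample for which all gaps are small. On each gap
$B$ we use the coordinates $v_i$ defined by $B$. If $Q\in\Hy$ has
$\theta_B>0$, then by \eqref{local} its points $v_i(Q)$ lie in the
following set $\Sigma_B(Q)\subset\R^3_{\ge0}$:
\begin{equation}\label{sets}
\M_2:\ z\ge xy/\theta\,,\qquad\C_2:\ z=d+xy/\theta\,,\qquad
\C_1:\ z=\kappa xy\,,
\end{equation}
where $\theta=\theta_B$ and $\kappa=\gamma/\theta_B$.

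To connect the different blocks, define the \emph{summary} of a table as
the following bounded list of numbers: the off-diagonal mass of
$B\times B'$ for all blocks $B,B'$, possibly equal; the entry $p_{i,i}$
for each marked $i$; and $\sum_{i\in B}x_iy_i/\hat s$ for each gap $B$.
For independent Poisson variables with means $x,y$ we have
\begin{equation}\label{var}
\mathrm{Var}(XY)=xy(1+x+y)\,.
\end{equation}
Since $\sum_{i\in B}x_iy_i\le s^2$, the summary of a fresh table of
counts estimates that of $P$ with error $O(\sqrt n)$, with high
probability.

\begin{lemma}\label{glue}
Let $\Hy$ be $\M_2$, $\C_1$ or $\C_2$. Let $Q\in\Hy$ have parameters for
which all gaps are small, and let $\hat s/2\le s(Q)\le2\hat s$. Suppose
that the summaries of $P$ and $Q$ differ by at most $\eta$ in each
entry. Suppose also that, on all gaps, the points $v_i(P)$ can be moved
to points $v_i'\in\Sigma_B(Q)$ at total cost at most $\eta$, of which
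$\eta_1$ is spent on the first two coordinates. Then
\[
\dist(P,\Hy)\lesssim\eta+\eta_1^2/\hat s\,.
\]
\end{lemma}
\begin{proof}
In this proof $r,c,\theta_B$ belong to $Q$. Scale them so that
$r_+=c_+=\ell$, and note that $\ell^2\ge\hat s/2$. Let $r^*,c^*$ agree
with $r,c$ on the marked categories, and on a gap $B$ put
\[
r_i^*=x_i(P)/c(B^c)\,,\qquad c_i^*=y_i(P)/r(B^c)\,.
\]
Let $P^*$ have off-diagonal entries $r_i^*c_j^*$ and the diagonal of
$P$.

The totals $x(B)$ of $P$ and $Q$ differ by $O(\min\{\eta,\hat s\})$.
Thus $|r^*(B)-r(B)|\lesssim\min\{\eta,\hat s\}/\ell$, and similarly for
$c^*$. It follows that $r^*_+,c^*_+\lesssim\ell$ and that
\[
|r^*(B)c^*(B')-r(B)c(B')|\lesssim\eta
\]
for all blocks $B,B'$. On a gap, \eqref{local} and \eqref{small} also
give
\[
\Big|\sum_{i\in B}(r_i^*c_i^*-r_ic_i)\Big|\le\eta\hat s/\theta_B\le8\eta\,.
\]
So the off-diagonal mass of $P^*$ on each $B\times B'$ is within
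$O(\eta)$ of that of $Q$, and hence of that of $P$. On these cells $P$
and $P^*$ are non-negative multiples of one non-negative array, by
\eqref{local} applied to $P$. Their distance there is therefore the
difference of their masses. We obtain $\|P-P^*\|\lesssim\eta$.

Now define $r',c'$ like $r^*,c^*$, using $v_i'$ in place of $v_i(P)$.
Let $P'$ have off-diagonal entries $r_i'c_j'$, diagonal entries $z_i'$
on the gaps, and diagonal entries $q_{i,i}$ on the marked categories.
On a gap $r_i'c_i'=x_i'y_i'/\theta_B$. Hence $P'$ lies in the cone over
$\Hy$, with the same common effect as $Q$ when there is one. Finally,
$\|r'-r^*\|$ and $\|c'-c^*\|$ are at most $2\eta_1/\ell$, so
$\|P'-P^*\|\lesssim\eta+\eta_1^2/\hat s$.
\end{proof}

Put $\theta_0=\hat s/8$. On every gap, the true table satisfies
\begin{equation}\label{theta}
1+x(B)+y(B)\le1+s\le24\,\theta_0\,.
\end{equation}

\begin{definition}
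Fix a gap $B$, and consider one of the three families \eqref{sets}, with
$\theta\ge\theta_0$, $0\le d\le n/I$ and $\kappa\ge0$. A
\emph{screening with accuracy $\eta$} is a rule that uses fresh samples
to retain some sets of the family so that, with high probability:
\begin{itemize}
\item[(i)] every set containing all the points $v_i(P)$, $i\in B$, is
retained;
\item[(ii)] these points can be moved into any retained set at total
cost $O(\eta)$, changing only the coordinate $z$ in the cases $\M_2$ and
$\C_2$.
\end{itemize}
\end{definition}

\begin{proposition}\label{reduce}
In the regular case with small gaps, screenings for $\Hy$ with accuracy
$\eta$ give a test which, with high probability, accepts if $P\in\Hy$
and accepts only if $\dist(P,\Hy)\lesssim\sqrt n+\eta$.
\end{proposition}
\begin{proof}
Accept if some $Q\in\Hy$ has the following properties: all gaps are
small for its parameters, $\hat s/2\le s(Q)\le2\hat s$, its summary is
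within a suitable multiple of $\sqrt n$ of the estimated one, and all
the sets $\Sigma_B(Q)$ are retained. By \eqref{small}, the first two
properties ensure that these sets belong to the screened family. If
$P\in\Hy$, then $Q=P$ qualifies.

If the test accepts, apply Lemma \ref{glue}. In the mixture cases
$\eta_1=0$. In the toric case $\eta_1^2/\hat s\lesssim\eta$ when
$\eta\le\hat s$, and otherwise \eqref{diag} gives the conclusion.
\end{proof}

\section{Testing the diagonal-effect models}\label{free}

We write $X_i,Y_i,Z_i$ for the counts with means $x_i,y_i,z_i$ on a gap
$B$. They are independent. Sums over $i$ now run over $B$.

\begin{proposition}
The model $\M_2$ has a screening with accuracy $\sqrt n$.
\end{proposition}
\begin{proof}
The cost of raising the $z_i$ into the set with parameter $\theta$ is
$D(\theta)=\sum_i\max\{0,x_iy_i/\theta-z_i\}$. Let $\hat D(\theta)$ be
the same expression in the counts, and put $u_i=x_iy_i/\theta_0$. For
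all $\theta\ge\theta_0$,
\[
|\hat D(\theta)-D(\theta)|\le\frac1{\theta_0}\sum_i|X_iY_i-x_iy_i|
+\sum_i\big|\min\{Z_i,u_i\}-\min\{z_i,u_i\}\big|\,.
\]
By \eqref{theta}, $\sum_i\sqrt{x_iy_i}\lesssim\min\{n,\theta_0\}$.
Together with \eqref{var}, this shows that the first term has mean
$O(\sqrt n)$.

The $i$-th summand of the second term has mean at most $\sqrt{2u_i}$.
Indeed, for $z_i\le2u_i$ we use $\E|Z_i-z_i|\le\sqrt{z_i}$. For
$z_i>2u_i$ the mean is at most
$u_i\,\mathbb P(Z_i<z_i/2)\le\min\{u_i,2\}$. So the second term also has
mean $O(\sqrt n)$. By Markov's inequality, it suffices to retain
$\theta$ when $\hat D(\theta)$ is at most a large multiple of $\sqrt n$.
\end{proof}

In the almost diagonal case we simply accept, which is justified by
\eqref{diag}. With Proposition \ref{reduce}, we obtain a test which,
with probability at least $0.9$, accepts if $P\in\M_2$ and accepts only
if $\dist(P,\M_2)\lesssim\sqrt n$. This bound is less than $\eps n$ when
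$n$ is a large multiple of $\eps^{-2}$. Part (a) of Theorem \ref{main}
follows.

\section{Testing the common-diagonal-effect models}\label{common}

We use one statistic for both models. For $\omega\in\R^3$ put
\[
f_i=\omega_1z_i+\omega_2x_iy_i+\omega_3\,,\qquad m_i=x_i+y_i+z_i\,.
\]
Substituting the counts of two independent samples gives unbiased
estimates $F_i,F_i'$ of $f_i$, with variance
\[
\sigma_i^2=\omega_1^2z_i+\omega_2^2x_iy_i(1+x_i+y_i)\,.
\]
A third sample gives Poisson counts $M_i$ with means $m_i$. Fix $h\ge1$,
and let $w(m)$ be either $1/(h+m)$ or $1/((1+m)(h+m))$. With
$w_i=w(m_i)$, define
\[
T=\sum_iw(M_i)F_iF_i'\,,\qquad S=\sum_iw_if_i^2\,,\qquad
W=\sum_iw_i^2\sigma_i^4\,.
\]
We need to compare $T$ with $S$ for all $\omega$ at once, in the spirit
of the simultaneous intervals of \citet{Sch}.

\begin{lemma}\label{stat}
With high probability, for all $\omega$ and all $t>0$ such that
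$W\lesssim t^2+tS$, we have
\[
T\lesssim S+t\qquad\mbox{and}\qquad S\lesssim\max\{T,0\}+t\,.
\]
\end{lemma}
\begin{proof}
For a Poisson variable $M$ with mean $m$ and an integer $|k|\le4$, we
have $\E(h+M)^k\lesssim(h+m)^k$. For negative exponents this is clear if
$m\le h$, and otherwise follows from $\E(1+M)^{-j}\le j!/m^j$. By the
Cauchy--Schwarz inequality,
$\E w(M_i)^2\lesssim w_i^2$ and $\E w(M_i)^{-1}\lesssim w_i^{-1}$.

A random positive semidefinite form $G$ on $\R^q$ satisfies
$G\le(q/\tau)\E G$ with probability at least $1-\tau$. To see this, note
that $G$ vanishes almost surely on the kernel of $\E G$, and apply
Markov's inequality to its trace relative to $\E G$ on the quotient. We
use this fact for the forms
\[
\tilde S=\sum_iw(M_i)f_i^2\,,\qquad S^*=\sum_iw_i^2f_i^2/w(M_i)\,.
\]
Both are $O(S)$ with high probability. Since $S^2\le\tilde SS^*$, we get
$\tilde S\asymp S$ for all $\omega$.

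Next, $T-\tilde S$ is a random linear form in the six monomials
$\omega_j\omega_l$. For each $\omega$,
\[
\E(T-\tilde S)^2=\sum_i\E w(M_i)^2\,(2f_i^2\sigma_i^2+\sigma_i^4)
\lesssim S\sqrt W+W\,,
\]
because $w_i\sigma_i^2\le\sqrt W$. The same fact with $q=6$ gives, with
high probability, $(T-\tilde S)^2\lesssim S\sqrt W+W$ for all $\omega$.
If $W\lesssim t(t+S)$, then
$|T-\tilde S|\lesssim t^{1/4}(t+S)^{3/4}$. Both claims follow.
\end{proof}

In each application we retain a set when $T$ is at most a large multiple
of $t$. By Lemma \ref{stat}, all sets with $S=0$ are then retained, and
all retained sets have $S\lesssim t$.

\begin{proposition}\label{mixture}
The model $\C_2$ has a screening with accuracy
$\eta_{\mathrm{mix}}=I^{1/2}+I^{1/4}n^{1/2}$.
\end{proposition}
\begin{proof}
Take $f_i=z_i-x_iy_i/\theta-d$ and
\begin{equation}\label{choice}
h=1+\frac nI\,,\qquad w(m)=\frac1{h+m}\,,\qquad
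t=1+\frac{n\sqrt I}{n+I}\,.
\end{equation}
By \eqref{theta}, $\sigma_i^2\lesssim|f_i|+d+x_iy_i/\theta$. Since
$w_i\le1/h\le1$ and $w_i^2x_iy_i\le1$,
\[
W\lesssim S+Id^2/h^2+\sum_ix_iy_i/\theta^2\lesssim tS+t^2\,.
\]
For a retained set, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_i|f_i|\Big)^2\le S\sum_i(h+m_i)\lesssim t(n+I)
\lesssim\eta_{\mathrm{mix}}^2\,.\qedhere
\]
\end{proof}

Diagonal tables can be far from $\C_2$, so the almost diagonal case
needs its own test.

\begin{lemma}\label{almost}
If $s\le2000$, there is a test which, with high probability, accepts if
$P\in\C_2$ and accepts only if
$\dist(P,\C_2)\lesssim\eta_{\mathrm{mix}}$.
\end{lemma}
\begin{proof}
Using two fresh samples, choose a category $k$ that maximizes
$\min\{Z_i,Z_i'\}$. With further samples, form $T$ on the categories
$i\ne k$, using the points $(0,0,p_{i,i})$, the residuals $f_i=z_i-d$
and the choices \eqref{choice}. As before, $W\lesssim t^2+tS$. Accept if
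$T$ is at most a large multiple of $t$ for some $d\in[0,n/I]$.

Acceptance gives $\sum_{i\ne k}|z_i-d|\lesssim\eta_{\mathrm{mix}}$. With
high probability all the counts used to choose $k$ are within
$O(\sqrt n)$ of their means, as their variances sum to at most $2n$.
Thus $z_k\ge\max_iz_i-O(\sqrt n)\ge d-O(\eta_{\mathrm{mix}})$. The
diagonal matrix with $\max\{d,z_k\}$ in position $k$ and $d$ elsewhere
lies in the cone over $\C_2$, and is within $O(\eta_{\mathrm{mix}})$ of
$P$.

Conversely, let $P\in\C_2$ with effect $d$, so that $f_i=r_ic_i$. It is
enough to show $S\lesssim t$. Let $j$ maximize $c_j$. Then
$\sum_{i\ne j}f_i\le\sum_{i\ne j}r_ic_j\le s\lesssim1$, which settles
the case $k=j$. Put $u=(1+n^2/I)^{1/4}$, so that
$\sum_{i\ne j}z_i^2\lesssim u^4$. Chebyshev's inequality gives
$\mathbb P(\min\{Z_i,Z_i'\}>z_i+L)\le z_i^2/L^4$. Hence, with high
probability, $\min\{Z_i,Z_i'\}\le d+O(u)$ for all $i\ne j$, while
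\[
\min\{Z_j,Z_j'\}\ge d+f_j-O\big(\sqrt{d+f_j}\big)\,.
\]
As $\sqrt d\le u$, the event $k\ne j$ forces $f_j\lesssim u$. In that
case $w_jf_j^2\lesssim u^2/h\le t$, and again $S\lesssim t$.
\end{proof}

For the toric model it can be much cheaper to move $x$ or $y$ than to
move $z$. The next lemma measures this.

\begin{lemma}\label{surface}
Let $\delta$ be the distance of $(x,y,z)\in\R^3_{\ge0}$ from the
non-negative part of the surface $z=\kappa xy$. With $f=z-\kappa xy$ and
$m=x+y+z$,
\[
\delta\le m\,,\qquad\kappa\delta^2\le4|f|\,,\qquad
(1+\kappa m)\delta^2\le8f^2\,.
\]
\end{lemma}
\begin{proof}
Moving to the origin gives $\delta\le m$, and changing $z$ gives
$\delta\le|f|$. Assume $\kappa>0$ and $x\ge y$. Changing $y$ gives
$\kappa x\delta\le|f|$, which is trivial if $x=0$. If $f<0$ this change
lowers $y$, so $\delta\le x$ and $\kappa\delta^2\le|f|$. If $f\ge0$, we
reach the surface by adding to both $x$ and $y$ a number $u$ with
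$\kappa u^2\le f$, so $\kappa\delta^2\le4f$. Finally,
$\kappa m\delta^2\le\kappa(2x+\kappa x^2+|f|)\delta^2\le7f^2$.
\end{proof}

\begin{proposition}\label{toric}
Let $n\le I^3$ and $\eta_{\mathrm{tor}}=I^{1/4}(n+I)^{1/2}$. The model
$\C_1$ has a screening with accuracy
\[
\eta_{\mathrm{tor}}+I^{2/3}\min\{n,I\}^{1/6}\,.
\]
If $P\in\C_2$ and the gap is small, the same screening has accuracy
$\eta_{\mathrm{tor}}$.
\end{proposition}
\begin{proof}
Take $f_i=z_i-\kappa x_iy_i$, let $\delta_i$ be as in Lemma
\ref{surface}, and put $a_i=1+m_i$. We must bound $\sum_i\delta_i$ for
every retained $\kappa$. Since $\kappa x_iy_i\le z_i+|f_i|$,
\begin{equation}\label{sigma}
\sigma_i^2\le z_i+\kappa a_i(z_i+|f_i|)\,.
\end{equation}
Since $\sum_ia_i\le n+I$, on any set of indices we have
\begin{equation}\label{cs}
\sum_i\delta_i^2/a_i\lesssim\sqrt I\quad\Longrightarrow\quad
\sum_i\delta_i\lesssim\eta_{\mathrm{tor}}\,.
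\end{equation}
We use $w(m)=1/((1+m)(h+m))$ for the seven values
$h=1,I^{1/2},I,\dots,I^3$, and apply Lemma \ref{stat} to each of them.

Consider first $\kappa<1$. Put $\bar\kappa=\max\{\kappa,I^{-3}\}$ and
$t=\bar\kappa\sqrt I$. Choose the largest of the seven values with
$h\le1/\bar\kappa$, so that $1/h\le t$. Using
$z_i\le\kappa a_i^2+|f_i|$ and $z_i\le a_i$ in \eqref{sigma}, we get
$\sigma_i^2\le2\kappa a_i^2+(1+\kappa a_i)|f_i|$. As
$w_i\le\min\{a_i^{-2},1/h\}$,
\[
W\le8\kappa^2I+4(1/h+\kappa^2)S\lesssim t^2+tS\,.
\]
Because $m_i\le I^3$, we have
$2(1+\kappa m_i)\ge1+\bar\kappa m_i\ge\bar\kappa(h+m_i)$. Lemma
\ref{surface} then gives $S\gtrsim\bar\kappa\sum_i\delta_i^2/a_i$. A
retained $\kappa$ has $S\lesssim\bar\kappa\sqrt I$, so \eqref{cs}
applies.

Consider now $\kappa\ge1$, and take $h=1$, so that $w_i=a_i^{-2}$. Put
\[
V=\sum_iz_i^2/a_i^2\le\min\{n,I\}\,.
\]
At $\omega=(1,0,0)$ we have $S=V$ and $W\le V$. By Lemma \ref{stat} with
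$t=1$, the statistic $\hat V=\max\{1,T\}$ at this $\omega$ satisfies
$\hat V\asymp1+V$. For the residuals $f_i=z_i-\kappa x_iy_i$ we take
$t=\kappa\hat V^{1/2}+\kappa^2$. By \eqref{sigma},
\[
W\le8\kappa^2(V+S)\lesssim t^2+tS\,.
\]
So a retained $\kappa$ has $S\lesssim\kappa\sqrt V+\kappa^2$.

If $\sqrt V\le2\kappa$, then $S\lesssim\kappa^2$, and the second
inequality of Lemma \ref{surface} gives
$\sum_i\delta_i^4/a_i^2\lesssim1$. By the Cauchy--Schwarz inequality,
\eqref{cs} applies.

If $\sqrt V>2\kappa$, the third inequality gives
\begin{equation}\label{last}
\sum_i m_i\delta_i^2/a_i^2\lesssim\sqrt V\,.
\end{equation}
On the indices with $m_i\ge1$ we have $m_i/a_i\ge1/2$, and \eqref{cs}
applies because $V\le I$. On the other indices $a_i<2$ and
$\delta_i\le m_i$, so $\sum_{m_i<1}\delta_i^3\lesssim\sqrt V$. By
H\"older's inequality,
$\sum_{m_i<1}\delta_i\lesssim I^{2/3}V^{1/6}$. This proves the first
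claim.

For the second claim only this last step has to be improved, and there
$V>4$. If $P\in\C_2$, then $z_i=d+x_iy_i/\theta_B$. By \eqref{small} and
$x_iy_i\le a_i^2/4$,
\[
V\le2Id^2+\frac{x(B)y(B)}{2\theta_B^2}\le2Id^2+\frac12\,.
\]
Hence $d>0$ and $\sqrt V\le2d\sqrt I$. Since $m_i\ge d$, Equation
\eqref{last} gives $\sum_{m_i<1}\delta_i^2\lesssim\sqrt I$, and
\eqref{cs} applies once more.
\end{proof}

\begin{proof}[Proof of the upper bounds in (b), (c) and (d)]
In the regular case use Proposition \ref{reduce}, with Proposition
\ref{mixture} or Proposition \ref{toric}. In the almost diagonal case
use Lemma \ref{almost} for $\C_2$, and accept for $\C_1$, as allowed by
\eqref{diag}. With probability at least $0.9$, a table in the null model
is accepted, and acceptance implies that the distance from that model is
at most a constant times
\[
\begin{array}{ll}
I^{1/4}n^{1/2}+I^{1/2}&\mbox{in (b),}\\[2pt]
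I^{1/4}n^{1/2}+I^{3/4}&\mbox{in (c),}\\[2pt]
I^{1/4}n^{1/2}+I^{3/4}+I^{2/3}\min\{n,I\}^{1/6}\qquad&\mbox{in (d).}
\end{array}
\]
In each case this bound is less than $\eps n$ when $n$ is a sufficiently
large constant times the rate in Theorem \ref{main}. As $\eps\ge1/I$,
such an $n$ is $O(I^{5/2})$. The condition $n\le I^3$ therefore holds
once $\eps_0$ is small enough.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Batu et~al.(2013)]{BFRSW}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith and P.~White.
Testing closeness of discrete distributions.
\emph{J. ACM} 60(1), 2013.

\bibitem[Bocci et~al.(2009)]{BCR}
C.~Bocci, E.~Carlini and F.~Rapallo.
Geometry of diagonal-effect models for contingency tables.
arXiv:0908.0232, 2009.

\bibitem[Canonne et~al.(2018)]{CDKS}
C.~L. Canonne, I.~Diakonikolas, D.~M. Kane and A.~Stewart.
Testing conditional independence of discrete distributions.
\emph{Proc. STOC}, 2018. arXiv:1711.11560.

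\bibitem[Chan et~al.(2014)]{CDVV}
S.-O. Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant.
Optimal algorithms for testing closeness of discrete distributions.
\emph{Proc. SODA}, 2014.

\bibitem[Diakonikolas and Kane(2016)]{DK}
I.~Diakonikolas and D.~M. Kane.
A new approach for testing properties of discrete distributions.
\emph{Proc. FOCS}, 2016. arXiv:1601.05557.

\bibitem[Diakonikolas et~al.(2015)]{DKN}
I.~Diakonikolas, D.~M. Kane and V.~Nikishkin.
Optimal algorithms and lower bounds for testing closeness of structured
distributions. \emph{Proc. FOCS}, 2015.

\bibitem[Hara et~al.(2008)]{HTY}
H.~Hara, A.~Takemura and R.~Yoshida.
A Markov basis for conditional test of common diagonal effect in
quasi-independence model for square contingency tables.
arXiv:0802.2603, 2008.

\bibitem[Paninski(2008)]{Pan}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled
discrete data. \emph{IEEE Trans. Inform. Theory} 54(10), 2008.

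\bibitem[Scheff\'e(1953)]{Sch}
H.~Scheff\'e.
A method for judging all contrasts in the analysis of variance.
\emph{Biometrika} 40, 1953.

\end{thebibliography}

\end{document}
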